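# Recursive bundle methods and the number of certified worst cases in nonlinear robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In non-convex robust optimization, a bad scenario can be checked by one function evaluation, whereas an upper bound on the worst case requires global optimization. We ask how many such upper bounds, or *certificates*, are needed to find an approximately critical point. We work in an oracle model in which the adversary may stop as soon as it exceeds a target value. We present a recursive bundle method for lower $C^1$ problems that trades certificates for uncertified calls. For weakly convex problems, we prove a matching lower bound for randomized algorithms.

In detail, let the scenario functions be $G$-Lipschitz and $L$-weakly convex, let the initial gap be at most $\Delta\le G^2/L$, and let $T=L\Delta/\eta^2$ be large, where $\eta$ is the criticality tolerance. With a budget of $N\ge(G/\eta)^6$ calls and no restriction on the dimension, the optimal number of certificates is of order $T/\log N$, up to an additive constant. This remains true if all returned scenarios are within a large constant times $(\eta^2/L)\log N$ of the worst case. For a small constant, one certificate suffices. If the optimal value function is convex and $G\ge T^{3/4}\eta$, then for large polynomial budgets the optimal number is $\sqrt T$ up to logarithmic factors.

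## 1 Introduction

We study robust optimization problems of the form

$$\min_{x\in\mathbb R^n}\ \max_{u\in\mathcal U}v(x,u),\tag{1}$$

where $\mathcal U\subseteq\mathbb R^m$ is compact and $v$ is locally Lipschitz and lower $C^1$. We call the functions $v(\cdot,u)$ scenario functions and denote the optimal value function by

$$f(x):=\max_{u\in\mathcal U}v(x,u).\tag{2}$$

Kuchlbauer, Liers and Stingl [KLS22] treat (1) by an adaptive bundle method. At every trial iterate, it requests a scenario within a prescribed error of the worst case and thereby obtains an overestimator of $f$. In their gas network application, the overestimators come from refining mixed-integer relaxations, which largely determines the running time. They reduce this cost by adapting the error. We ask how often an overestimator is needed at all.

The question arises because the two outcomes of a worst case evaluation are of a different nature. To reject a trial iterate, one bad scenario is enough, and it may come from any heuristic. To accept it, one needs a bound that is valid on all of $\mathcal U$. We therefore allow the adversarial solver to be interrupted.

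**Assumption 1.1.** *The function $v$ is known, and $\mathcal U$ is accessed only through calls. A call $(x,t,\varepsilon)$, with target $t\in[-\infty,\infty]$ and tolerance $\varepsilon>0$, returns a $u\in\mathcal U$ with*

$$v(x,u)>t\qquad\text{or}\qquad v(x,u)\ge f(x)-\varepsilon.$$

A call is a **certificate** if $v(x,u)\le t$, since it then proves $f(x)\le t+\varepsilon$. The evaluations in [KLS22] correspond to $t=\infty$, so each of them is a certificate.

Oracles of this type are well established in convex optimization. They appear in the incremental method of [GGM06] and, as oracles with on-demand accuracy, in [OS14]. Cutting-set methods with approximate worst case analysis are studied in [MB09; PS20]. Lazy conditional gradient methods [BPZ19] use a weak separation oracle and need only few negative answers. If all scenario functions are convex, then every scenario yields a globally valid cutting plane, and a single certificate suffices together with polynomially many calls (Remark 6.3).

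In the non-convex case, the total number of calls to an exact first-order oracle is understood. Let $L$ be the smoothness or weak convexity constant, $G$ the Lipschitz constant, $\Delta$ the initial gap and $T=L\Delta/\eta^2$. An $\eta$-critical point costs $\Theta(T)$ calls for smooth functions [Car+20]. For weakly convex functions, it costs $\Theta(TG^2/\eta^2)$ calls in a wide parameter range [LP26]. These lower bounds count all calls alike and do not exclude a polynomial method with one certificate. Descent methods, on the other hand, certify each of their up to $O(T)$ serious steps. To the best of our knowledge, the range between these two numbers has not been investigated.

We determine the trade-off. For $G^2\ge L\Delta$ and a budget of $N\ge(G/\eta)^6$ calls, order $T/\log N$ certificates are necessary and sufficient, up to an additive constant (Theorem 3.2). Hence certifying every serious step is not optimal, but a bounded number of certificates requires exponentially many calls. We also determine, up to a constant factor, how good the uncertified scenarios have to be for one certificate to suffice.

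Finally, we consider the case in which $f$ is convex, which is singled out in [KLS22]. If $G/\eta\ge T^{3/4}$ is polynomial in $T$ and the budget is a sufficiently large polynomial in $T$, the results can be summarized as follows.

| structure | optimal number of certificates |
|---|---|
| all $v(\cdot,u)$ convex (classical) | at most $1$ |
| $f$ convex, all $v(\cdot,u)$ weakly convex | $\Omega(\sqrt T/\log T)$ and $O(\sqrt T\log T)$ |
| all $v(\cdot,u)$ weakly convex | $\Theta(T/\log T)$ |

Several ingredients are taken from the literature. Our trial steps are the projections of level bundle methods [LNN95; Kiw95]. Our hard functions are variants of the gated chain of [Car+20] and of the max-affine chain of [NY83]. We count answer sequences as in the egg-dropping puzzle, and the case of one certificate is close to the counterexample computations of [KPS90]. The new elements are a recursion over levels and a tree of decoy chains, whose tangents are valid scenarios for the true chain.

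Section 2 collects definitions and auxiliary results, and Section 3 states the main theorem. The recursive bundle method is presented in Section 4 and the lower bound in Section 5. Section 6 treats convex optimal value functions. The longer proofs are given in Appendix A.

## 2 Preliminaries

We write $B(x,r)$ for the closed Euclidean ball, $\partial$ for the Clarke subdifferential and $\log$ for the binary logarithm.

**Definition 2.1.** (*weakly convex functions*) A function $\varphi:\mathbb R^n\to\mathbb R$ is $L$-weakly convex if $\varphi+\frac L2\|\cdot\|^2$ is convex. In this case,

$$\varphi(z)\ge\varphi(y)+g^T(z-y)-\tfrac L2\|z-y\|^2\qquad\text{for all }y,z\text{ and }g\in\partial\varphi(y).\tag{3}$$

We use the notion of near-stationarity that is customary for such functions, see [DD19].

**Definition 2.2.** (*critical points*) A point $x$ is $(\eta,r)$-critical for $f$ if $\operatorname{dist}(0,\partial f(y))\le\eta$ for some $y\in B(x,r)$.

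**Lemma 2.3.** *If $f$ is locally Lipschitz and $f>f(x)-\eta r$ on $B(x,r)$, then $x$ is $(\eta,r)$-critical.*

*Proof.* The function $f+\eta\|\cdot-x\|$ is larger on the boundary of $B(x,r)$ than at $x$. It thus has an interior minimizer $y$, and $0\in\partial f(y)+B(0,\eta)$. □

In Section 6, we need the following special case of a result on inexact acceleration.

**Proposition 2.4.** ([SLB11, Proposition 4]) *Let $F$ be $\mu$-strongly convex with $L'$-Lipschitz gradient and minimizer $x^*$, and let $\gamma=\mu/L'<1$. Starting from $y_0=x_0$, let*

$$x_j=y_{j-1}-\tfrac1{L'}g_j,\qquad y_j=x_j+\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_j-x_{j-1}),$$

*where $\|g_j-\nabla F(y_{j-1})\|\le\xi$. Then*

$$F(x_j)-F(x^*)\le(1-\sqrt\gamma)^j\Big(\sqrt{2(F(x_0)-F(x^*))}+\xi\sqrt{2/\mu}\sum_{i=1}^j(1-\sqrt\gamma)^{-i/2}\Big)^2.$$

## 3 Nonlinear robust optimization with a notion of certification

Let $\mathcal P(L,G,\Delta)$ be the class of problems (1), in arbitrary dimensions, with the following properties: every $v(\cdot,u)$ with $u\in\mathcal U$ is $G$-Lipschitz and $L$-weakly convex, $f\ge0$, and $f(0)\le\Delta$. For this class, *$\eta$-critical* means $(\eta,\eta/L)$-critical, and we set

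$$T:=L\Delta/\eta^2.$$

An *adversary* is a rule for answering calls according to Assumption 1.1. It may depend on earlier calls. We call it *exact* if it returns a maximizer with every certificate. We call it *$\delta$-accurate* if all its answers satisfy $v(x,u)\ge f(x)-\delta$. This models a coarse relaxation that is solved in every call and is not counted as a certificate. The value $\delta=\infty$ imposes no condition.

**Definition 3.1.** An *$(N,k,\delta)$-algorithm* for a class of problems is a possibly randomized algorithm with the following property. For every problem in the class and every $\delta$-accurate adversary, with probability at least $1/2$ it outputs an $\eta$-critical point after at most $N$ calls, at most $k$ of which are certificates.

The algorithm knows $v$ and all parameters, and its computations between calls are unrestricted. We denote by $k^*(N,\delta)$ the least $k$ for which an $(N,k,\delta)$-algorithm for $\mathcal P(L,G,\Delta)$ exists.

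**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds whenever $T\ge C$, $G^2\ge L\Delta$ and $N\ge(G/\eta)^6$.*

1. *If $\delta\le c\,\frac{\eta^2}L\log N$, then $k^*(N,\delta)\le1$.*
2. *If $\delta\ge C\,\frac{\eta^2}L\log N$, in particular if $\delta=\infty$, then*
$$c\,\frac T{\log N}-1\ \le\ k^*(N,\delta)\ \le\ C\,\frac T{\log N}+1.$$

*The upper bounds are attained by deterministic algorithms.*

The proof is completed at the end of Section 5.

**Remark 3.3.** The lower bound also applies to the stopping test of [KLS22]. Suppose that a convex combination of subgradients of $\varepsilon_f$-maximizers at $x$ has norm at most $\eta/4$, where $\varepsilon_f\le\eta^2/(8L)$. Averaging (3) gives $f\ge f(x)-\frac78\eta^2/L$ on $B(x,\eta/L)$. By Lemma 2.3, $x$ is $\eta$-critical.

## 4 A recursive bundle method

The upper bound does not require weak convexity. Approximate convexity at a single scale $r>0$ is enough.

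**Assumption 4.1.** *For all $u\in\mathcal U$, $y\in\mathbb R^n$, $g\in\partial_xv(y,u)$ and $z\in B(y,8r)$,*

$$\|g\|\le G\qquad\text{and}\qquad v(z,u)\ge v(y,u)+g^T(z-y)-h,\qquad\text{where }h:=\eta r/4.$$

By (3), this holds on $\mathcal P(L,G,\Delta)$ with $r=\eta/(128L)$.

### 4.1 Algorithm

The procedure LEVEL$(x,\ell,i)$ tries to prove by cutting planes that $f>\ell-h$ on $B(x,4r)$. Before it calls the adversary at a trial iterate $y$, it recursively proves the next lower bound $f>\ell-2h$ around $y$. A certificate at $y$ then shows that $y$ is critical, so no further certificate is needed. Only at the bottom of the recursion does a certificate lead to a serious step. For depth $H=1$, we obtain an ordinary level method.

**Algorithm 1** Recursive level bundle method

```
 1: Fix a depth H ≥ 1. Set x_1 = 0 and b_1 = Δ.
 2: for j = 1, 2, ... do
 3:    Run LEVEL(x_j, b_j − 3h, H). If it returns, output x_j and stop.

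 4: procedure LEVEL(x, ℓ, i)                    ▷ Q, y, ŷ are local
 5:    Q ← B(x, 4r)
 6:    while Q ≠ ∅ do
 7:       y ← projection of x onto Q            ▷ Trial iterate
 8:       if i > 1 and (first pass or ‖y − ŷ‖ > 3r) then
 9:          ŷ ← y; run LEVEL(ŷ, ℓ − h, i − 1)  ▷ Recursion
10:       u ← answer to the call (y, ℓ + h, h)
11:       if v(y,u) > ℓ + h then                ▷ Null step
12:          choose g ∈ ∂_x v(y,u)
13:          Q ← Q ∩ {z : v(y,u) + gᵀ(z − y) ≤ ℓ}
14:       else if i > 1 then
15:          output y and stop
16:       else                                  ▷ Serious step
17:          x_{j+1} ← y; b_{j+1} ← b_j − Hh/2
18:          abandon all runs of LEVEL and continue with j + 1
19:    return
```

### 4.2 Complexity of the algorithm

**Lemma 4.2.** *Under Assumption 4.1, every run of* LEVEL$(x,\ell,i)$ *has the following properties:*

1. *Its loop is passed at most $K:=1+256G^2/\eta^2$ times.*
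2. *It executes Step 9 at most twice.*
3. *If it returns, then $f>\ell-h$ on $B(x,4r)$.*

*Proof.* The sets $Q$ are convex and nested. If $y'$ is a later trial iterate of the same run than $y$, the projection inequality therefore gives

$$16r^2\ge\|y'-x\|^2\ge\|y-x\|^2+\|y'-y\|^2.\tag{4}$$

1.) For consecutive trial iterates, Steps 11 and 13 imply $g^T(y-y')>h$, so $\|y'-y\|>h/G$. By (4), there are at most $1+16r^2G^2/h^2=K$ passes.

2.) The first center $\hat y$ is $x$, and consecutive centers are more than $3r$ apart. By (4), a third center would have squared distance more than $18r^2$ from $x$, which is impossible.

3.) Every $z\in B(x,4r)$ has been removed by a cut at some $y$ with $\|z-y\|\le8r$. Hence $f(z)\ge v(z,u)\ge v(y,u)+g^T(z-y)-h>\ell-h$. □

**Theorem 4.3.** *Let $f\ge0$ and $f(0)\le\Delta$, let Assumptions 1.1 and 4.1 hold, and set*

$$J:=1+\Big\lfloor\frac{8\Delta}{H\eta r}\Big\rfloor.$$

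1. *Algorithm 1 outputs an $(\eta,r)$-critical point after at most $2^HJK$ calls, at most $J$ of which are certificates.*
2. *Suppose that the adversary is $\delta$-accurate with $\delta\le H\eta r/8$, and use the target $-\infty$ in Step 10 whenever $i=1$. Then the same holds with at most one certificate.*

*Proof.* We first show that $f(x_j)\le b_j$ for all $j$. This is true for $j=1$. At a serious step, we have $\ell=b_j-(H+2)h$ and $v(y,u)\le\ell+h$. In case 1, it follows that $f(y)\le\ell+2h\le b_{j+1}$. In case 2, it follows from $\delta\le Hh/2$ that $f(y)\le\ell+h+\delta\le b_{j+1}$.

As $f\ge0$, there are at most $J$ outer iterations. By Lemma 4.2, each of them involves fewer than $2^H$ runs of LEVEL and thus at most $2^HK$ calls. Every certificate ends the outer iteration. In case 2, a certificate can only occur for $i>1$, where it ends the algorithm.

It remains to check the output. In Step 3, Lemma 4.2, 3., gives $f>b_j-4h\ge f(x_j)-\eta r$ on $B(x_j,4r)$. In Step 15, we have $f(y)\le\ell+2h$ and $\|y-\hat y\|\le3r$. Moreover, LEVEL$(\hat y,\ell-h,i-1)$ has returned, so

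$$f>\ell-2h\ge f(y)-\eta r\qquad\text{on }B(\hat y,4r)\supseteq B(y,r).$$

In both cases, Lemma 2.3 applies. □

In particular, for $H>8\Delta/(\eta r)$ one certificate suffices against every adversary, with a number of calls that does not depend on the dimension.

**Remark 4.4.** Theorem 4.3 covers every problem (1) with $f\ge0$ and $f(0)\le\Delta$, for suitable $G$ and $r$. Indeed, for $r\le1$ and $H\le1+2\Delta/h$, all points used in the proof have norm at most $4rHJ\le64\Delta/\eta+4$. Assumption 4.1 is only needed on this ball, whose radius does not depend on $r$. A locally Lipschitz lower $C^1$ function is approximately convex [DG04]. By compactness of the ball and of $\mathcal U$, the subgradients are bounded there, and the subgradient inequality holds up to $\frac\eta{32}\|z-y\|$ for $\|z-y\|\le8r$ if $r$ is small enough.

## 5 A lower bound

**Theorem 5.1.** *There are absolute constants $c_1,C_1>0$ such that for $T\ge C_1$, $G^2\ge L\Delta$, $N\ge2$ and $\delta\in(0,\infty]$, every $(N,k,\delta)$-algorithm for $\mathcal P(L,G,\Delta)$ satisfies*

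$$\Big(k+1+\frac\Delta\delta\Big)\log N\ge c_1T.\tag{5}$$

*This holds even if the algorithm only has to work for exact adversaries and for problems with $n=O(T\log(NT))$ and $m=n+1$, in which $v$ is smooth and affine in $u$.*

We first outline the argument. The function $f$ decreases along a hidden path from the root of a binary tree to a leaf $w$. The adversary reveals the tree in depth-first order. The branches to the left of $w$ are decoys. They lie slightly below the true path, so their tangent functions are valid scenarios. An algorithm can exhaust a decoy subtree, which takes exponentially many calls. Alternatively, it can raise its target in order to skip the subtree, which costs a certificate if the subtree contains $w$.

**Notation 5.2.** We consider binary strings $\sigma$ of length $|\sigma|\le D$ and call those of length $D$ *leaves*. We write $\sigma_i$ for the $i$th bit and $\sigma|i$ for the prefix of length $i$. The order $\prec$ is lexicographic, and a string precedes its proper extensions. Thus $w|(j-1)\prec\sigma\prec w|j$ holds if and only if $w_j=1$ and $\sigma$ begins with $w_1\dots w_{j-1}0$.

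**Definition 5.3.** A *decoy family* with parameters $D\ge2$, $p>0$ and $\beta\in(0,\infty]$ consists of a fixed function $v$ and, for each nonempty string $\sigma$, of

- a random label $e_\sigma$ with finite range, all labels being independent,
- a set $A_\sigma\subseteq\mathbb R^n$ that is determined by $e_\sigma$,
- a map $u_\sigma:\mathbb R^n\to\mathbb R^m$ that is determined by the labels of the prefixes of $\sigma$.

In addition, the labels determine for each leaf $w$ a compact set $\mathcal U_w$, with optimal value function $f_w$. We require:

**(D1)** $\mathbb P(x\in A_\sigma)\le p$ for all fixed $x$ and $\sigma$, and all $\eta$-critical points of $f_w$ lie in $A_w$.

For all labels, all leaves $w$, all $1\le j\le D$ and all $x\notin\bigcup_{i\ge j}A_{w|i}$, we further require:

**(D2)** $u_{w|j}(x)\in\mathcal U_w$ and $v(x,u_{w|j}(x))=f_w(x)$.

**(D3)** If $w|(j-1)\prec\sigma\prec w|j$, then $u_\sigma(x)\in\mathcal U_w$ and $v(x,u_\sigma(x))\ge f_w(x)-\beta(|\sigma|-j+1)$.

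The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 5.4.** *Consider a decoy family, an integer $1\le H\le D$, and $N,\delta$ with $(N+1)Dp\le1/4$ and $\delta\ge\beta H$. Every $(N,k,\delta)$-algorithm for the problems of the family, even one that only works for exact adversaries, satisfies*

$$\big(3k+3\lceil D/H\rceil+1\big)\log N\ge D-2.$$

**Lemma 5.5.** *There is an absolute constant $L_0\ge1$ such that for $\eta=1/45$ and all integers $D\ge2$ and $q\ge1$, the class $\mathcal P(L_0,L_0\sqrt D,6D)$ contains a decoy family with parameters $D$, $p=\exp(-3q/8)$ and $\beta=6$. Here $n=qD$, $m=n+1$, and $v$ is smooth and affine in $u$.*

*Proof of Theorem 5.1.* By rescaling $x$ and the values of $v$, we can give $L$ and $\eta$ arbitrary values without changing $T$, $G/\eta$ or $\Delta/\delta$. We choose $L=L_0$ and $\eta=1/45$. Let $D=\lfloor c_0T\rfloor$, where the absolute constant $c_0$ is so small that $6D\le\Delta$ and $L_0\sqrt D\le\sqrt T\eta\le G$.

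If $\delta<6$, then $\Delta/\delta>D$ and (5) is immediate. Otherwise, let

$$H=\min\{D,\lfloor\delta/6\rfloor\},\qquad q=\big\lceil\tfrac83\ln(4(N+1)D)\big\rceil.$$

Then $\lceil D/H\rceil\le1+12D/\delta\le1+2\Delta/\delta$. Lemmas 5.4 and 5.5 give $(3k+4+6\Delta/\delta)\log N\ge D-2$, which implies (5). □

*Proof of Theorem 3.2.* We apply Theorem 4.3 with $r=\eta/(128L)$ and $H=\lfloor\frac16\log N\rfloor$, so that $J\le1+1024T/H$. From $T\le(G/\eta)^2\le N^{1/3}$, we obtain $2^HJK\le2^{19}N^{5/6}$. This is at most $N$ for large $T$. Since $H\eta r/8=H\eta^2/(1024L)$, both upper bounds follow.

In case 2, we have $(\Delta/\delta)\log N\le T/C$. For $C\ge2/c_1$, the lower bound follows from (5). □

**Remark 5.6.** For $N\ge2^T$, inequality (5) is trivial. For all smaller $N$, one value $q=O(T)$ serves in the above proof, and then $n=O(T^2)$. Hence, for $\delta=\infty$, even an algorithm whose number of calls is polynomial in $n$, $m$ and $T$ needs $\Omega(T/\log T)$ certificates.

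## 6 Convex optimal value functions

The introduction of [KLS22] suggests that for convex $f$, approximate maximizers yield convex $\varepsilon$-subgradients of $f$. This is true for convex scenario functions, but it does not follow from convexity of $f$ alone. For example, $v(x,u)=u(\sin x-1)$ and $\mathcal U=[0,1]$ give $f\equiv0$, while the $\varepsilon$-maximizer $u=\varepsilon$ at $x=0$ has nonzero slope. We now show that the difference between the two assumptions has a polynomial cost in certificates.

Let $\mathcal P_c(L,G,\Delta)$ consist of the problems in $\mathcal P(L,G,\Delta)$ for which $f$ is convex.

**Theorem 6.1.** *There are absolute constants $c_2,C_2>0$ such that the following holds for $T\ge C_2$.*

1. *If $G\ge\eta$, then there is a deterministic $(N,k,\infty)$-algorithm for $\mathcal P_c(L,G,\Delta)$ with $k\le C_2\sqrt T\log T$ and $N\le C_2T^8(G/\eta)^3$.*
2. *If $G\ge T^{3/4}\eta$ and $N\ge2$, then every $(N,k,\infty)$-algorithm for $\mathcal P_c(L,G,\Delta)$ satisfies $(k+1)\log N\ge c_2\sqrt T$. This holds already for exact adversaries, smooth $v$ and $n=O(T^{7/2}\log(NT))$.*

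The proofs are given in Appendices A.3 and A.4. The lower bound uses a second decoy family. The upper bound accelerates the proximal point method, an idea due to [Gül92]. Each proximal step is computed by a standard cutting plane argument.

**Lemma 6.2.** *Consider a problem in $\mathcal P(L,G,\Delta)$, a point $x$ and $\varepsilon>0$. Let $\operatorname{prox}(x)$ be the minimizer of $F:=f+L\|\cdot-x\|^2$. A point $y$ with $\|y-\operatorname{prox}(x)\|^2\le4\varepsilon/L$ can be computed with one certificate and at most*

$$1+f(x)\Big(\frac2\varepsilon+\frac{72G^2}{L\varepsilon^2}\Big)$$

*calls.*

*Proof.* We work on $B(x,G/L)$, which contains $\operatorname{prox}(x)$, and start with the model $\phi_1=\frac L2\|\cdot-x\|^2\le F$. Let $y^i$ minimize $\phi_i$ on the ball, with value $\theta_i$. We make the call

$$\big(y^i,\ \theta_i+\varepsilon-L\|y^i-x\|^2,\ \varepsilon\big).$$

If it is a certificate, then $F(y^i)\le\theta_i+2\varepsilon\le\min F+2\varepsilon$. As $F$ is $L$-strongly convex, $y^i$ has the required property. Otherwise, we take $g\in\partial_xv(y^i,u)$ and set

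$$\phi_{i+1}(z):=\max\big\{\phi_i(z),\ v(y^i,u)+g^T(z-y^i)-\tfrac L2\|z-y^i\|^2+L\|z-x\|^2\big\}.$$

By (3), all models lie below $F$. They are $L$-strongly convex and $3G$-Lipschitz on the ball, and $\phi_{i+1}(y^i)>\theta_i+\varepsilon$. With $d=\|y^{i+1}-y^i\|$, we obtain

$$\theta_{i+1}-\theta_i\ge\max\big\{\tfrac L2d^2,\ \varepsilon-3Gd\big\}\ge\min\Big\{\frac\varepsilon2,\ \frac{L\varepsilon^2}{72G^2}\Big\}.$$

The claim follows from $0\le\theta_i\le f(x)$. □

**Remark 6.3.** If all scenario functions are convex, Lemma 6.2 can be applied at $x=0$ with $\eta^2/(16\Delta)$ in place of $L$. Then $\|\operatorname{prox}(0)\|\le4\Delta/\eta$, so $f$ has a subgradient of norm at most $\eta/2$ at $\operatorname{prox}(0)$. This recovers the classical situation: one certificate suffices, with a number of calls polynomial in $T$ and $G/\eta$.

## 7 Conclusion

For weakly convex robust problems in the parameter range of Theorem 3.2, we have determined the optimal trade-off between certified and uncertified worst case evaluations. A recursive level method saves a factor of order $\log N$ compared with certifying every serious step. No algorithm saves more, unless the uncertified scenarios are accurate to order $(\eta^2/L)\log N$. Convexity of the optimal value function reduces the number of certificates to roughly its square root.

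These are worst-case statements in an oracle model. They do not bound the running time of a particular global solver, and we report no numerical experiments. For convex $f$, a logarithmic gap remains for polynomial budgets, and we do not know the full dependence on $N$. It also remains open whether the structure of gas networks permits fewer certificates.

## A Proofs of results from Sections 5 and 6

### A.1 Proof of Lemma 5.4

*Proof.* We draw the labels and, independently, a uniformly distributed leaf $w$.

i) We first define an idealized adversary. It keeps a pointer $s\preceq w$, initially the empty string, and runs until $s=w$. The *frontier* of $s$ consists of the strings $\sigma\succ s$ whose parent is $\preceq s$. These are the children of $s$ and the strings $s_1\dots s_{i-1}1$ with $s_i=0$. There are at most $D+1$ of them, and the parent of each is a prefix of $s$.

The *candidates* are the frontier strings, except that the children of $s$ are excluded if $H$ divides $|s|$. Let $\tau=w|j$ be the shortest prefix of $w$ with $\tau\succ s$. It belongs to the frontier.

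On a call $(x,t,\varepsilon)$, the pointer moves to the first candidate $\sigma\prec\tau$ with $v(x,u_\sigma(x))>t$. If there is none, it moves to $\sigma=\tau$. The answer is $u_\sigma(x)$. The pointer increases strictly, and its length grows by at most one per call.

ii) A query or output point is called *premature* if it lies in $A_{w|i}$ for some $w|i\succ s$, where $s$ is the pointer when the point is proposed. We show that every answer at a point that is not premature is admissible for an exact, $\delta$-accurate adversary.

If $\sigma=\tau$, this follows from (D2). Otherwise, $w|(j-1)\preceq s\prec\sigma\prec w|j$ and the value of the answer exceeds $t$. By (D3), it suffices to show that $|\sigma|-j+1\le H$.

Let $\pi$ be a string that is not a prefix of $w$ and whose length is divisible by $H$. The first move to a proper extension of $\pi$ would have to go from $\pi$ to one of its children. These children are neither candidates nor prefixes of $w$, so no such move occurs. Applying this to the strings $\sigma|i$ with $j\le i<|\sigma|$, we see that none of these $i$ is divisible by $H$. Hence $|\sigma|-j\le H-1$.

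iii) The real adversary follows the idealized one until a query is premature or the pointer has reached $w$. From then on, it returns maximizers. By ii), it is exact and $\delta$-accurate.

By averaging, we can fix the random choices of the algorithm such that it succeeds with probability at least $1/2$ over $w$ and the labels. We extend the algorithm arbitrarily to inadmissible answers and consider two events in the idealized run:

- $\mathcal E_1$: one of the first $N+1$ proposed points is premature.
- $\mathcal E_2$: the pointer reaches $w$ within at most $N$ calls, at most $k$ of which are certificates.

By (D1), a correct output is premature unless the pointer has reached $w$. Success therefore implies $\mathcal E_1$ or $\mathcal E_2$.

iv) We bound $\mathbb P(\mathcal E_1)$ for fixed $w$. Whether the pointer moves to $\sigma$, and the answer given in that case, depend only on the call, the old pointer and the labels of strings $\preceq\sigma$. By induction, the event that the pointer equals $s$ after a given number of calls is determined by the labels of strings $\preceq s$. On this event, the same is true for the next proposed point.

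The labels $e_{w|i}$ with $w|i\succ s$ are independent of these labels. By (D1) and a union bound, $\mathbb P(\mathcal E_1)\le(N+1)Dp\le1/4$. Consequently, $\mathbb P(\mathcal E_2)\ge1/4$. In particular, $N\ge D$.

v) We bound $\mathbb P(\mathcal E_2)$ for fixed labels. A move is *regular* if it goes to the first of all candidates $\sigma$ with $v(x,u_\sigma(x))>t$, and *special* otherwise. Regular moves can be computed without knowing $w$.

A special move goes to $\tau$, and there are two possibilities. If $\tau$ is a candidate, then $v(x,u_\tau(x))\le t$ and the call is a certificate. If $\tau$ is not a candidate, then $s$ is a proper prefix of $w$ whose length is divisible by $H$. The latter happens at most $\lceil D/H\rceil$ times. On $\mathcal E_2$, there are thus at most $\kappa:=k+\lceil D/H\rceil$ special moves.

We record each special move by its time and by the position of $\tau$ in the frontier. There are at most $(1+N(D+1))^\kappa\le N^{3\kappa}$ records, where we use $N\ge D\ge2$. The record determines the run up to the time at which $w$ is reached. Together with this time, it determines $w$. Hence $\mathcal E_2$ holds for at most $N^{3\kappa+1}$ leaves, and

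$$\tfrac14\le\mathbb P(\mathcal E_2)\le2^{-D}N^{3\kappa+1}.$$

Taking logarithms proves the claim. □

### A.2 Proof of Lemma 5.5

*Proof.* i) We split $x$ into blocks $x_1,\dots,x_D\in\mathbb R^q$ and set

$$z(x):=(\rho(x_1),\dots,\rho(x_D)),\qquad\rho(\xi):=\xi/\sqrt{1+\|\xi\|^2}.$$

The values of $z$ lie in the product $Z$ of $D$ closed unit balls. The Jacobian $\rho'(\xi)$ is symmetric. Its eigenvalues are $(1+\|\xi\|^2)^{-3/2}$ in direction $\xi$ and $(1+\|\xi\|^2)^{-1/2}$ orthogonally to $\xi$. In particular, $\rho$ is $1$-Lipschitz.

The label $e_\sigma$ is uniformly distributed on $\{\pm1/(2\sqrt q)\}^q$, so that $\|e_\sigma\|=1/2$. For $z\in Z$, let

$$d_\sigma(z):=\|z_{|\sigma|}-e_\sigma\|^2\in[0,\tfrac94],\qquad A_\sigma:=\{x:\ d_\sigma(z(x))\le\tfrac1{16}\}.$$

For the empty string, we set $d_\sigma:=0$. We fix a smooth nonincreasing function $\Psi$ with $\Psi=1$ on $(-\infty,\frac1{64}]$ and $\Psi=0$ on $[\frac1{16},\infty)$, and define

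$$\Phi_\sigma(z):=6D-\sum_{i=1}^{|\sigma|}\Psi\big(d_{\sigma|(i-1)}(z)\big)\big(6-3\sigma_i-d_{\sigma|i}(z)\big).\tag{6}$$

On $Z$, each summand lies in $[0,6]$, depends on at most two consecutive blocks, and has first and second derivatives bounded by absolute constants. Hence there is an absolute constant $\Lambda$ such that, on $Z$, we have $\|\nabla^2\Phi_\sigma\|\le\Lambda$ and each block of $\nabla\Phi_\sigma$ has norm at most $\Lambda$.

ii) We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi'=1$ on $[2,\infty)$, and set $P(x):=\sum_i\chi(\|x_i\|)$. For $u=(a,g)\in\mathbb R\times\mathbb R^n$, let

$$v(y,u):=P(y)+a+g^Tz(y)-2\Lambda\|z(y)\|^2.$$

The compact set $\mathcal U_w$ consists of all $u$ with

$$|a|\le(6+3\Lambda)D,\qquad\max_i\|g_i\|\le5\Lambda,\qquad v(\cdot,u)\le P+\Phi_w\circ z.$$

For $\bar z=z(x)$, we define $u_\sigma(x)$ by

$$g=\nabla\Phi_\sigma(\bar z)+4\Lambda\bar z,\qquad a=\Phi_\sigma(\bar z)-\nabla\Phi_\sigma(\bar z)^T\bar z-2\Lambda\|\bar z\|^2.$$

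These values satisfy the bounds on $a$ and $g$, and

$$v(y,u_\sigma(x))=P(y)+\Phi_\sigma(\bar z)+\nabla\Phi_\sigma(\bar z)^T(z(y)-\bar z)-2\Lambda\|z(y)-\bar z\|^2.$$

Taylor's theorem gives

$$v(y,u_\sigma(x))\le P(y)+\Phi_\sigma(z(y))-\Lambda\|z(y)-\bar z\|^2,\tag{7}$$

with equality at $y=x$. Taking $\sigma=w$, we see that $u_w(x)\in\mathcal U_w$ for all $x$. Thus $f_w=P+\Phi_w\circ z$, and in particular $f_w\ge0$ and $f_w(0)\le6D$.

For $u\in\mathcal U_w$, the function $v(\cdot,u)$ is a sum of functions of single blocks, whose first and second derivatives are bounded by an absolute constant $L_0\ge1$. The problem therefore belongs to $\mathcal P(L_0,L_0\sqrt D,6D)$.

iii) We verify (D2) and (D3). Let $\tau=w|j$, $x\notin\bigcup_{i\ge j}A_{w|i}$ and $\bar z=z(x)$. The summands of $\Phi_w$ with index $i>j$ vanish near $\bar z$, so $\Phi_w=\Phi_\tau$ there. As $\|\nabla^2(\Phi_w-\Phi_\tau)\|\le2\Lambda$, we obtain

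$$\Phi_w\ge\Phi_\tau-\Lambda\|\cdot-\bar z\|^2\qquad\text{on }Z.\tag{8}$$

Together with (7), this proves (D2).

Now let $w|(j-1)\prec\sigma\prec\tau$, so that $\sigma_j=0$ and $\tau_j=1$. The first $j-1$ summands of $\Phi_\sigma$ and $\Phi_\tau$ agree. In the $j$th summand, the factors $\Psi$ agree, and $6-d_{\sigma|j}\ge3\ge3-d_\tau$. All further summands of $\Phi_\sigma$ lie in $[0,6]$. Hence

$$0\le\Phi_\tau-\Phi_\sigma\le6(|\sigma|-j+1)\qquad\text{on }Z.$$

The first inequality, together with (7) and (8), gives $u_\sigma(x)\in\mathcal U_w$. The second, evaluated at $\bar z$, gives the error bound in (D3).

iv) We verify the probability bound in (D1). Suppose that $\|\zeta-e_\sigma\|\le1/4$ for a fixed $\zeta\in\mathbb R^q$. Then $\zeta\ne0$ and

$$2e_\sigma^T\zeta\ge\|\zeta\|^2+\tfrac3{16}\ge\tfrac{\sqrt3}2\|\zeta\|.$$

The random sign vector $2\sqrt q\,e_\sigma$ thus has inner product at least $\sqrt{3q}/2$ with the unit vector $\zeta/\|\zeta\|$. By Hoeffding's inequality, this has probability at most $\exp(-3q/8)$.

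v) It remains to locate the critical points. Let $y$ be a point with $d_{w|j}(z(y))>1/64$ for some $j$, and take the least such $j$. Then $\Psi(d_{w|(j-1)}(z(y)))=1$. Since $\Psi'\le0$, differentiating (6) shows that the $j$th block of $\nabla f_w(y)$ equals

$$2\lambda\,\rho'(y_j)\big(\rho(y_j)-e_{w|j}\big)+\chi'(\|y_j\|)\frac{y_j}{\|y_j\|}\qquad\text{for some }\lambda\ge1.$$

The second term vanishes for $\|y_j\|\le1$. For $\|y_j\|>1$, we have $\|\rho(y_j)\|>1/2=\|e_{w|j}\|$, and $\rho'(y_j)y_j$ is a positive multiple of $\rho(y_j)$. The two terms hence always have a nonnegative inner product.

If $\|y_j\|\le2$, the first term has norm at least $2\cdot5^{-3/2}/8>1/45$. If $\|y_j\|\ge2$, the second term has norm $1$. In both cases, $\|\nabla f_w(y)\|>\eta$.

Consequently, every $\eta$-critical point $x$ is within distance $\eta/L_0\le1/8$ of a point $y$ with $\|\rho(y_D)-e_w\|\le1/8$. As $\rho$ is $1$-Lipschitz, $x\in A_w$. □

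### A.3 Proof of Theorem 6.1, 1.

*Proof.* The Moreau envelope $E(x):=\min_z\{f(z)+L\|z-x\|^2\}$ is convex and satisfies $E\ge0$ and $E(0)\le\Delta$. Its gradient

$$\nabla E(x)=2L(x-\operatorname{prox}(x))\in\partial f(\operatorname{prox}(x))$$

is $2L$-Lipschitz. In particular, $x$ is $\eta$-critical if $\|\nabla E(x)\|\le\eta$.

Let $\mu=\eta^2/(8\Delta)=L/(8T)$, and let $x^*$ minimize $F=E+\frac\mu2\|\cdot\|^2$. From $F(x^*)\le\Delta$, we obtain $\|x^*\|\le4\Delta/\eta$ and $\|\nabla E(x^*)\|=\mu\|x^*\|\le\eta/2$.

We apply Proposition 2.4 with $x_0=0$, $L'=2L+\mu$, $\gamma=1/(16T+1)$ and $\xi=\mu\sqrt\gamma\,\eta/(32L)$. Using strong convexity and $\sum_{i\ge0}(1-\sqrt\gamma)^{i/2}\le2/\sqrt\gamma$, we find

$$\|x_j-x^*\|\le2\sqrt{\Delta/\mu}\,(1-\sqrt\gamma)^{j/2}+\frac{4\xi}{\mu\sqrt\gamma}\le\frac\eta L\Big(6T(1-\sqrt\gamma)^{j/2}+\frac18\Big).\tag{9}$$

For $j=\lceil2\gamma^{-1/2}\ln(48T)\rceil=O(\sqrt T\log T)$, the right-hand side is at most $\eta/(4L)$. Then $\|\nabla E(x_j)\|\le\eta$.

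Each gradient is computed with error at most $\xi$ by Lemma 6.2 with $\varepsilon=\xi^2/(16L)=\Theta(\eta^2/(LT^3))$, which costs one certificate. By (9), all points $y_j$ of Proposition 2.4 have norm $O(\Delta/\eta)$, so $f(y_j)=O(G\Delta/\eta)$. Each gradient therefore takes $O(T^7(G/\eta)^3)$ calls, and the claim follows. □

### A.4 Proof of Theorem 6.1, 2.

*Proof.* Let $D=\lfloor\sqrt{T/32000}\rfloor$. We rescale such that $L=2$ and $\eta=1/(40\sqrt D)$. Then $\Delta\ge10D$ and $G\ge T^{3/4}\eta\ge10D+2$. We construct a decoy family with $\beta=\infty$.

i) Let $R=10D^{3/2}$ and $M=16R^2$. We split $x$ into $D$ blocks, each of which is a $q\times M$ array. The label $e_\sigma\in\mathbb R^n$ is supported in block $|\sigma|$. In each row of this block, it has one entry $q^{-1/2}$ in an independent, uniformly distributed position, and all other entries vanish. It is thus a nonnegative unit vector. We define

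$$X:=\{x\ge0:\ \|x\|\le R\},\qquad W(x):=10D\operatorname{dist}(x,X),$$

$$a_\sigma:=10D-8|\sigma|+4\sigma_{|\sigma|},\qquad l_\sigma(x):=a_\sigma-e_\sigma^Tx,$$

$$f_\sigma:=\max\{W,\,l_{\sigma|1},\dots,l_\sigma\},\qquad A_\sigma:=\{x:\ \|x\|\le R+1,\ e_\sigma^Tx\ge1\}.$$

Each $f_w$ is convex and nonnegative, and $f_w(0)\le10D$. Since $e_\sigma\ge0$, we have

$$2D\le a_\sigma\le10D-4,\qquad l_\sigma(x)\le a_\sigma+\operatorname{dist}(x,X).\tag{10}$$

ii) Let $\psi(d):=\sqrt{1+\|d\|^2}-1$. For $u=(a,g,b,z)$, let

$$v(y,u):=a+g^Ty-b\,\psi(y-z).$$

The compact set $\mathcal U_w$ consists of all $u$ with

$$|a|\le10DR,\quad\|g\|\le10D,\quad0\le b\le2,\quad\|z\|\le R+1,\quad v(\cdot,u)\le f_w.$$

These scenario functions are $2$-weakly convex and $(10D+2)$-Lipschitz. The function $W$ is the maximum of the affine functions $y\mapsto g^Ty-\max_{x\in X}g^Tx$ with $\|g\|\le10D$. These affine functions and the $l_{w|i}$ are scenario functions with $b=0$ and $z=0$. Hence the optimal value function is indeed $f_w$.

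If $f_\sigma(x)=W(x)$, we let $u_\sigma(x)$ represent an affine piece of $W$ that is active at $x$. Otherwise, (10) gives $\operatorname{dist}(x,X)<1$. We then let $u_\sigma(x)$ represent $l_{\sigma|i}-2\psi(\cdot-x)$, where $i$ is the first index with $l_{\sigma|i}(x)=f_\sigma(x)$. In both cases, $v(x,u_\sigma(x))=f_\sigma(x)$.

iii) We verify (D2) and (D3). Let $\tau=w|j$ and $x\notin A_\tau$. If $\operatorname{dist}(x,X)\ge1$, then $f_\sigma(x)=W(x)$ for all $\sigma$, and both properties hold. Otherwise, $\|x\|\le R+1$ and therefore $e_\tau^Tx<1$.

Let $\pi$ be a string with $|\pi|>j$, or let $w_j=1$ and $\pi=w_1\dots w_{j-1}0$. Then $a_\pi\le a_\tau-4$, and (10) gives

$$l_\pi(x)\le a_\tau-3<l_\tau(x)-2.\tag{11}$$

It follows that $f_w(x)=f_\tau(x)$. As $v(\cdot,u_\tau(x))\le f_\tau\le f_w$, we obtain (D2).

For $w|(j-1)\prec\sigma\prec\tau$, the scenario $u_\sigma(x)$ stems either from a piece of $f_w$ or from some $l_\pi$ as in (11). In the first case, it lies in $\mathcal U_w$. In the second case, we use that $l_\pi-l_\tau$ is $2$-Lipschitz and that $\psi(d)\ge\|d\|-1$. Together with (11), this gives

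$$l_\pi(y)-2\psi(y-x)\le l_\tau(y)\le f_w(y)\qquad\text{for all }y.$$

This proves (D3).

iv) We locate the critical points. The point $x^*=10D\sum_{i=1}^De_{w|i}$ lies in $X$, and $f_w(x^*)=0$. If $\operatorname{dist}(0,\partial f_w(y))\le\eta$, convexity gives

$$f_w(y)\le\eta\|y-x^*\|\le\eta\big(2R+\operatorname{dist}(y,X)\big)\le\tfrac12D+\tfrac12f_w(y).$$

Hence $f_w(y)\le D$, which implies $\operatorname{dist}(y,X)\le1/10$ and $e_w^Ty\ge a_w-D\ge D\ge2$. Every point within distance $\eta/L$ of $y$ thus lies in $A_w$.

v) Let $x$ be fixed with $\|x\|\le R+1\le2R$. By the Cauchy–Schwarz inequality, $\mathbb E[e_\sigma^Tx]\le\|x\|/\sqrt M\le1/2$. Moreover, $e_\sigma^Tx$ is a sum of $q$ independent terms, one for each row. The squared lengths of their ranges add up to at most $4\|x\|^2/q\le16R^2/q$. Hoeffding's inequality gives

$$\mathbb P(x\in A_\sigma)\le p:=\exp\big(-q/(32R^2)\big),$$

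which completes (D1).

We choose $q=\lceil32R^2\ln(4(N+1)D)\rceil$, so that $n=DqM=O(D^7\log(ND))$. Lemma 5.4 with $H=D$ and $\delta=\infty$ yields $(3k+4)\log N\ge D-2$, and the claim follows. □
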